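# A Short Proof, with Corrections, of the Mapping Theorem for Temporal Autocorrelation-Based Beamforming

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal autocorrelation-based beamformer (TAB) of Zhang and Su (2015) locates brain sources by measuring how far filtered MEG data are from white noise. Its theory consists of a mapping theorem and a consistency theorem. We give short proofs of both, for a fixed number of uncorrelated sources in white sensor noise, under the separability and bounded partial regression conditions of that paper. One least squares regression gives the index exactly, so no induction over sources is needed. Consistency then follows from a variance bound, assuming eighth moments, a summable mixing condition and a regular trend. At a source we use the true orientation, and under one further condition we also cover the orientation selected from the data. Three clauses of the original statements are false as printed. We give counterexamples and prove corrected versions.

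*Some key words*: MEG neuroimaging; Beamforming; Temporal autocorrelations; Least squares; Consistency.

## 1 Introduction

Magnetoencephalography (MEG) records, at $n$ sensors and $J$ time instants, a noisy superposition of the fields generated by neuronal currents. A beamformer scans the brain with a spatial filter and assigns an activity index to each voxel. Zhang and Su (2015) took as their index the statistic of Ljung and Box (1978), computed from the filter output. Their general mapping theorem (Theorem 1) expands this index at and away from the sources when the sensor autocovariances are known. Their Theorem 2 treats estimated autocovariances. Our aim is to prove these results by a short and elementary route.

The relevant earlier work is of two kinds. The first studies beamformers as $n$ grows, through partial coherences obtained by sweeping out the sources one at a time (Zhang et al., 2014; Zhang and Liu, 2015; Zhang and Su, 2015). The second keeps $n$ fixed and treats all sources together. It splits the sensor space into signal and noise subspaces (Schmidt, 1986; Sekihara and Nagarajan, 2010) and inverts the covariance by the Woodbury identity (Moiseev et al., 2011; compare equation (6) of Jurkowska et al., 2025). The inversion formula (2.4) below is a form of that standard identity and is not new.

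Our contribution is to remove two steps from the first approach. Firstly, the coefficients in the mapping theorem are inner products of ordinary regression coefficients. The theorem then reduces to the expansion $(I+H)^{-1}=I-H+O(\|H\|^2)$ for one small matrix $H$. Secondly, consistency does not require uniform control of the entries of the sample covariance. It is enough to add up their variances, because the output autocorrelations are Lipschitz in the autocovariances with a constant free of $n$.

The exact formula also shows that three printed clauses need correction.

- The expansion away from the sources omits a remainder term, and its product form needs a non-cancellation condition.
- The index need not be exactly zero at an inactive voxel.
- The term $1/n$ in the consistency rate relies on a coefficient that need not be bounded.

Section 2 sets up the model and derives the exact formula, Section 3 gives the counterexamples, and Section 4 discusses the scope of the results. The theorems are stated in the Appendix and proved in the supplementary material that follows it.

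## 2 Methodology

Let $L(r)$ be the $n\times3$ lead field matrix at voxel $r$. For an orientation $\eta$, the composite lead field vector $x$ is $L(r)\eta$, scaled so that $\|x\|^2=n$. There are $q$ sources, located at $r_1,\dots,r_q$, with linearly independent vectors $X=(x_1,\dots,x_q)$. Source $k$ has power $\gamma_k$, autocovariance $\gamma_k(l)$ and autocorrelation $d_k(l)=\gamma_k(l)/\gamma_k\in[-1,1]$. Put
$$Z=(\sqrt{\gamma_1}\,x_1,\dots,\sqrt{\gamma_q}\,x_q),\qquad D_l=\mathrm{diag}(d_1(l),\dots,d_q(l)).$$
For uncorrelated sources in white sensor noise, the sensor autocovariances are
$$C=C(0)=\sigma_0^2I_n+ZZ^T,\qquad C(l)=ZD_lZ^T,\quad 1\le l\le J_0. \tag{2.1}$$

Throughout, $q$, $J_0$ and $\sigma_0>0$ are fixed, $J>J_0$, and the powers are bounded away from zero and infinity. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_j$ for the $j$-th unit vector of $\mathbb R^q$.

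### 2.1 Estimation of sensor autocovariances

Given measurements $Y(t_1),\dots,Y(t_J)$, let
$$\hat C(l)=\frac1J\sum_{j=1}^{J-l}Y(t_j)Y(t_{j+l})^T-\bar Y\bar Y^T .$$
The thresholded estimator $\tilde C(l)$ sets to zero the entries of $\hat C(l)$ whose modulus is below $\tau$ (Bickel and Levina, 2008). We allow any level $\tau=O_p(\sqrt{\log(n)/J})$, which includes the data-driven choices of Zhang and Su. Write $\tilde C=\tilde C(0)$.

### 2.2 Neuronal activity indices

For $x\neq0$ and an $n\times n$ matrix $A$, let
$$Q(x;C,A)=\frac{x^TC^{-1}AC^{-1}x}{x^TC^{-1}x}. \tag{2.2}$$
This ratio does not depend on the scale of $x$. The minimum variance filter for $x$ has output autocorrelation $R(x,l)=Q(x;C,C(l))$. The TAB index and its target at source $j$ are
$$\mathrm{TAB}(x)=\sum_{l=1}^{J_0}\omega_lR(x,l)^2,\qquad \mathrm{LT}(r_j)=\sum_{l=1}^{J_0}\omega_ld_j(l)^2,\qquad \omega_l=\frac{J(J+2)}{J-l}.$$
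Note that $J\le\omega_l\le(J_0+3)J$. At a voxel without a source, $\mathrm{LT}=0$. Replacing each $C(l)$ by $\tilde C(l)$ defines $\hat R$ and $\widehat{\mathrm{TAB}}$.

In practice the orientation is selected by maximizing the synthetic aperture magnetometry (SAM) index. This is the same as minimizing $Q(x;C,\sigma_0^2I_n)$, or its estimate $Q(x;\tilde C,\sigma_0^2I_n)$, over the column space of $L(r)$.

### 2.3 Regressing on the sources

Regress $x$ on the columns of $Z$:
$$x=Zu_x+x^\perp,\qquad Z^Tx^\perp=0 .$$
Put $H=\sigma_0^2(Z^TZ)^{-1}$ and $M=(I+H)^{-1}$, so that $\|M\|\le1$. Let $P_k$ be the orthogonal projection on the span of $x_1,\dots,x_k$, with $P_0=0$. Define
$$a_{yx|k}=\frac{y^T(I-P_k)x}{n\sigma_0^2},\qquad b_{yx|q}=u_y^Tu_x,\qquad c_{yx|q}=-n\,u_y^THu_x. \tag{2.3}$$
An index $j$ in place of $x$ or $y$ stands for $x_j$, for which $u_{x_j}=\gamma_j^{-1/2}e_j$.

Since $Cx^\perp=\sigma_0^2x^\perp$ and $CZH=\sigma_0^2Z(I+H)$, we have
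$$C^{-1}x=\sigma_0^{-2}\,(x^\perp+ZHMu_x). \tag{2.4}$$
Hence $Z^TC^{-1}x=Mu_x$ and $y^TC^{-1}x=na_{yx|q}+u_y^TMu_x$. Substitution in (2.2) gives the exact formula
$$R(x,l)=\frac{u_x^TMD_lMu_x}{na_{xx|q}+u_x^TMu_x}. \tag{2.5}$$

Because $M=I-H+H^2M$, we also have
$$y^TC^{-1}x=na_{yx|q}+b_{yx|q}+c_{yx|q}/n+u_y^TH^2Mu_x .$$
Thus (2.3) gives the coefficients of $n$, $1$ and $1/n$ in $y^TC^{-1}x$ when the coherences are held fixed. Any recursion for these coefficients returns the same values.

## 3 Numerical results

We evaluate the formulas of Section 2.3 in five settings. They justify the corrections and conditions in the Appendix and are not used in the proofs. The separation of the sources is measured by $a_{nq}=n\min_{1\le k\le q}a_{kk|(k-1)}$.

Let $n\ge4$ be a power of two, and let $f_1,f_2,f_3$ be orthogonal vectors with entries $\pm1$. Put $h=n^{-1/4}$, $g=\sqrt{1-h^2}$ and $J_0=\sigma_0=1$. The sources are independent Gaussian MA(1) processes, observed in Gaussian white noise. Unless stated otherwise, $\gamma_k=1$, $d_k(1)=d=1/3$, and each $L(r)$ has rank one, so that orientation plays no role. The grid consists of the voxels named. Conditions (A1)–(A6) of Zhang and Su hold in every setting.

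*Setting 1 (A voxel near a source).* Take $x_1=f_1$, $x_2=f_2$ and $x=gf_1+hf_3$. Then $a_{n2}=n$, $na_{xx|2}=\sqrt n$ and $u_x=(g,0)^T$. With $m=n/(n+1)$ and $t=g^2/\sqrt n$,
$$R(x,1)^2=\frac{d^2t^2m^4}{(1+tm)^2}=d^2t^2\Big\{1-\frac4n-2t+\frac3n+O(n^{-3/2})\Big\}.$$

*Setting 2 (Cancelling autocorrelations).* Take $x_1=f_1$, $x_2=f_2$, $\gamma_2=2$, $d_2(1)=-d$ and $x=(f_1+\sqrt2f_2+f_3)/2$. Then $u_x=(1/2,1/2)^T$, so $u_x^TD_1u_x=0$. However, $M=\mathrm{diag}\big(n/(n+1),\,2n/(2n+1)\big)$, so $R(x,1)\ne0$.

*Setting 3 (Two close sources).* Take $x_1=f_1$ and $x_2=gf_1+hf_2$. Then $a_{n2}=\sqrt n$ and $c_{jj|2}=-\sqrt n$.

*Setting 4 (Three nearly dependent sources).* Add $x_3=gf_2+hf_3$ to Setting 3, so that $a_{n3}=\sqrt n$. The eigenvalues of $Z^TZ$ are $n$ and $n(1\pm\sqrt{1-1/n})$. The smallest tends to $1/2$, and its eigenvector tends to $v=(1,-1,0)^T/\sqrt2$. Hence $H\to2vv^T$, $M\to I-\frac23vv^T$ and
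$$\mathrm{TAB}(x_1)/\mathrm{LT}(r_1)=\{(M^2)_{11}/M_{11}\}^2\to25/36 .$$

*Setting 5 (A misleading orientation).* Take $x_1=f_1$, $x_2=f_2$, $\gamma_2=2$ and $d_2(1)=d/2$. Let the column space of $L(r_1)$ be spanned by $f_1$ and $y=f_2+n^{-2}f_3$. These two vectors are orthogonal for both $C^{-1}$ and $C^{-2}$. The values of $Q(\cdot\,;C,I_n)$ at them are asymptotic to $1/n$ and $1/(2n)$ respectively. So SAM selects $y$ at $r_1$, and $\mathrm{TAB}(y)/\mathrm{LT}(r_1)\to1/4$.

## 4 Discussion and conclusion

All parts of the mapping theorem come from the single formula (2.5). The argument does not reorder the sources, and it never computes $b_{yx|k}$ or $c_{yx|k}$ for $k<q$. The consistency proof uses neither exponential inequalities nor sparsity. Its only external ingredient is a textbook covariance inequality. We have not treated correlated sources or a growing number of sources.

Zhang and Su give their proofs, and their definitions of $a$, $b$ and $c$, in an online supplement that we did not have. We have identified these quantities with the expansion coefficients (2.3), which reproduce every explicit term in their theorem. Our account of the earlier method rests on their main text and on our recollection of Zhang et al. (2014) and Zhang and Liu (2015). The proofs below are independent of that material.

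## Appendix: Theoretical analysis

Whenever we divide by $\mathrm{LT}(r_j)$ or $\mathrm{TAB}(x_j)$, source $j$ is understood to be non-white. This means that $\max_{1\le l\le J_0}|d_j(l)|$ is bounded away from zero, so that $\mathrm{LT}(r_j)$ has exact order $J$.

### Beamforming with known sensor autocovariances

We use two conditions as $n\to\infty$.

(C1): $a_{nq}\to\infty$, and $b_{xx|q}=O(1)$ for the composite lead field vectors $x$ of the grid.

(C2): $\max_{k<j}|a_{kj|(k-1)}|/a_{kk|(k-1)}=O(1)$.

Condition (C1) is (A3) of Zhang and Su. Condition (C2) is the bound on partial regression coefficients that they assume in the paragraph introducing their Theorem 1. It is automatic for $q\le2$, and Setting 4 shows that it cannot be dropped.

For a grid vector $x$, put
$$B_l=\sum_{k=1}^q\gamma_k(l)b_{kx|q}^2,\qquad F_l=\sum_{k=1}^q\gamma_k(l)b_{kx|q}c_{kx|q},\qquad t_x=\frac{b_{xx|q}}{na_{xx|q}} .$$

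**Theorem 1** *Assume (2.1), (C1) and (C2).*

*(i) For $1\le j\le q$, we have $c_{jj|q}/n=O(a_{nq}^{-1})$ and*
$$\frac{\mathrm{TAB}(x_j)}{\mathrm{LT}(r_j)}=1+\frac{2\gamma_jc_{jj|q}}{n}+O(a_{nq}^{-2}). \tag{A.1}$$
*For $q=2$ and $\rho=x_1^Tx_2/n$, the right side is*
$$1-\frac{2\sigma_0^2}{\gamma_jn(1-\rho^2)}+O\Big(\frac{\sigma_0^4}{n^2(1-\rho^2)^2}\Big).$$

*(ii) If $na_{xx|q}\to\infty$, then*
$$\mathrm{TAB}(x)=\sum_{l=1}^{J_0}\frac{\omega_l}{(na_{xx|q})^2}\Big\{B_l^2+\frac{4B_lF_l}{n}-2t_xB_l^2+O\big(b_{xx|q}^2(a_{nq}^{-2}+t_x^2)\big)\Big\}. \tag{A.2}$$
*If also the $B_l$ are non-zero and $b_{xx|q}=O(\max_l|B_l|)$, then*
$$\mathrm{TAB}(x)=\sum_{l=1}^{J_0}\omega_l\Big(\frac{B_l}{na_{xx|q}}\Big)^2\Big\{1+\frac2n\Big(\frac{2F_l}{B_l}-\frac{b_{xx|q}}{a_{xx|q}}\Big)+O(a_{nq}^{-2}+t_x^2)\Big\}. \tag{A.3}$$

*(iii) If $na_{xx|q}\to\infty$, the segregation coefficient satisfies*
$$\max_{1\le j\le q}\frac{\mathrm{TAB}(x)}{\mathrm{TAB}(x_j)}=O\big((na_{xx|q})^{-2}\big).$$

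**Remark 1** Parts (i) and (iii) are as printed by Zhang and Su. Their off-source formula is (A.3) without $t_x^2$, so the two agree when $t_x=O(a_{nq}^{-1})$. In general the extra term is necessary. In Setting 1 the printed brace is $1-4/n-2t+O(n^{-2})$, which misses $3/n$. Setting 2 shows that a product form needs a non-cancellation condition, since there $B_1=0$ and $\mathrm{TAB}(x)>0$. Formula (A.2) needs none.

**Remark 2** The original theorem also says that $\mathrm{TAB}$ is zero wherever $\mathrm{LT}$ is zero. Setting 1 refutes this. It holds exactly when all sources are white, by (2.5). It also holds in the limit at separable voxels and at white sources, where the proof gives $\mathrm{TAB}/J=O(t_x^2)$ and $\mathrm{TAB}/J=O(a_{nq}^{-4})$ respectively.

### Beamforming with estimated sensor autocovariances

As in Zhang and Su, write $Y(t)=\phi(t)+z(t)$. Here $\phi(t)=X\alpha(t)$ is a fixed trajectory, and $z(t)$ is a centred stationary process with $\Sigma(l)=E[z(t_j)z(t_{j+l})^T]$. Their uncorrelatedness condition (A1) enters through the covariance model: the matrices (2.1) decompose as $C(l)=\Phi(l)+\Sigma(l)$, where $\Phi(l)$ is the limiting autocovariance of $\phi$.

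Let $a(k)$ be the strong mixing coefficient of the sequence $z(t_j)$, and let $\delta=\delta_{nJ}\ge n\sqrt{\log(n)/J}$.

(C3): $\max_iE[z_i(t)^8]=O(1)$ and $\sum_{k\ge1}a(k)^{1/2}=O(1)$.

(C4): $\sup_t\|\alpha(t)\|=O(1)$ and, for $0\le l\le J_0$,
$$\Big\|\frac1J\sum_{j=1}^{J-l}(\phi(t_j)-\bar\phi)(\phi(t_{j+l})-\bar\phi)^T-\Phi(l)\Big\|=O(\delta).$$

**Theorem 2** *Assume this model and (C1)–(C4), and let $\delta\to0$. Then, for $1\le j\le q$,*
$$\frac{\widehat{\mathrm{TAB}}(x_j)}{\mathrm{LT}(r_j)}=1+\frac{2\gamma_jc_{jj|q}}{n}+O_p(a_{nq}^{-2}+\delta). \tag{A.4}$$
*For a grid vector with $na_{xx|q}\to\infty$,*
$$\widehat{\mathrm{TAB}}(x)/J=O_p\big((na_{xx|q})^{-2}+\delta^2\big). \tag{A.5}$$

**Remark 3** The exponential conditions (A4) and (A5) of Zhang and Su imply (C3). Their (A6) implies (C4) with $\delta=n^2\sqrt{\log(n)/J}$, whether its error term is read entrywise or in spectral norm. On the second reading one may take the smaller value $\delta=n\sqrt{\log(n)/J}$. Thus (A.5) implies their off-source bound.

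At a source, (A.4) gives their rate $O_p(1/n+a_{nq}^{-2}+n^2\sqrt{\log(n)/J})$ whenever $c_{jj|q}$ is bounded. They assert that this boundedness follows from (A3), but Setting 3 shows otherwise. With $J=n^7$ in that setting, the ratio is $1-2n^{-1/2}+O_p(1/n)$, whereas the printed rate would make it $1+O_p(1/n)$.

The off-source bounds hold for whichever orientation is used, since the estimates in the proofs are uniform in $x$. At a source, Setting 5 shows that the SAM orientation requires a further condition.

(C5): There is a constant $K$ such that $b_{yy|q}\le Kna_{yy|q}$ for every $y$ in the column space of $L(r_j)$ that is orthogonal to $x_j$.

This is automatic for $q=1$. Under (C1) it holds if $na_{yy|q}$ is bounded away from zero over all such $y$ with $\|y\|^2=n$.

**Proposition 1** *If (C5) is added to the assumptions of Theorems 1 and 2, then (A.1) and (A.4) remain valid when the index at $r_j$ is evaluated at the SAM orientation, computed from $C$ and $\tilde C$ respectively.*

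## Supplementary material: Proofs

### Proof of Theorem 1

Let $\epsilon=\|H\|$. Gram–Schmidt gives $X=VU$, where the columns $(I-P_{k-1})x_k$ of $V$ are orthogonal with squared lengths at least $\sigma_0^2a_{nq}$. The matrix $U$ is unit upper triangular with $U_{kj}=a_{kj|(k-1)}/a_{kk|(k-1)}$. By (C2) and Cramer's rule, $U^{-1}$ is bounded. Hence
$$\epsilon\le\frac{\|U^{-1}\|^2}{a_{nq}\min_k\gamma_k}=O(a_{nq}^{-1}).$$

Write $u=u_x$, $b=\|u\|^2$ and $s=na_{xx|q}$. Inserting $M=I-H+O(\epsilon^2)$ in (2.5) gives
$$R(x,l)=\frac{u^TD_lu-2u^TD_lHu+O(b\epsilon^2)}{s+b-u^THu+O(b\epsilon^2)}. \tag{S.1}$$

(i) At $x_j$ we have $s=0$, and by scale invariance we may take $u=e_j$. Then (S.1) becomes
$$R(x_j,l)=d_j(l)(1-H_{jj})+O(\epsilon^2). \tag{S.2}$$
Square, sum with weights $\omega_l$, and use $H_{jj}=-\gamma_jc_{jj|q}/n$. For $q=2$, we have $H_{jj}=\sigma_0^2/\{\gamma_jn(1-\rho^2)\}$ and $a_{n2}=n(1-\rho^2)/\sigma_0^2$.

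(ii) By (2.3), $B_l=u^TD_lu$ and $F_l/n=-u^TD_lHu$. In particular, $|B_l|\le b$ and $|F_l|/n\le b\epsilon$. Since $t_x=b/s\to0$, squaring (S.1) gives
$$s^2R(x,l)^2=\{B_l^2+4B_lF_l/n+O(b^2\epsilon^2)\}\,\{1-2t_x+O(t_x\epsilon+t_x^2)\}.$$
Multiplying out and using $2t_x\epsilon\le t_x^2+\epsilon^2$ proves (A.2). Under the additional condition, $\sum_l\omega_lb^2=O(\sum_l\omega_lB_l^2)$. The total remainder in (A.2) is then $O(a_{nq}^{-2}+t_x^2)$ times $\sum_l\omega_l(B_l/s)^2$, which proves (A.3).

(iii) By (2.5), $|R(x,l)|\le b/s$, so $\mathrm{TAB}(x)=O(J/s^2)$. By (i), each $\mathrm{TAB}(x_j)$ has exact order $J$. ∎

### Proof of Theorem 2

**Lemma 1** *Under (C3) and (C4), $\|\tilde C(l)-C(l)\|=O_p(\delta)$ for $0\le l\le J_0$.*

*Proof.* We use the inequality of Davydov (1968), in the form of Hall and Heyde (1980, Corollary A.2). If $\xi$ and $\zeta$ have finite $L^4$ norms and are measurable for two $\sigma$-fields with strong mixing coefficient $a$, then
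$$|\mathrm{Cov}(\xi,\zeta)|\le8a^{1/2}\|\xi\|_4\|\zeta\|_4 .$$

Let $m_i=\sup_j\|Y_i(t_j)\|_8=O(1+\sum_k|X_{ik}|)$, so that $\sum_im_i^2=O(n)$. Each product $Y_i(t_j)Y_{i'}(t_{j+l})$ has $L^4$ norm at most $m_im_{i'}$. Two such products that are $k$ steps apart have covariance at most $m_i^2m_{i'}^2$ in modulus, and at most $8a(k-l)^{1/2}m_i^2m_{i'}^2$ if $k>l$. Hence the $(i,i')$ entry of
$$S_l=\frac1J\sum_{j=1}^{J-l}Y(t_j)Y(t_{j+l})^T$$
has variance $O(m_i^2m_{i'}^2/J)$. Summing over the entries bounds the mean squared Frobenius norm, so $\|S_l-ES_l\|=O_p(n/\sqrt J)$.

The same inequality gives $E\|\bar z\|^2=O(n/J)$. Since $\sup_t\|\phi(t)\|=O(\sqrt n)$, it follows that $\|\bar Y\bar Y^T-\bar\phi\bar\phi^T\|=O_p(n/\sqrt J)$. Therefore, in spectral norm,
$$\hat C(l)=\Big\{\frac1J\sum_{j=1}^{J-l}\phi(t_j)\phi(t_{j+l})^T-\bar\phi\bar\phi^T\Big\}+\frac{J-l}{J}\Sigma(l)+O_p(n/\sqrt J).$$
The term in braces differs from the average in (C4) by at most $3l$ end terms, each of norm $O(n/J)$. Also $\|\Sigma(l)\|\le E\|z(t)\|^2=O(n)$. So $\|\hat C(l)-C(l)\|=O_p(\delta)$.

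Finally, thresholding moves each entry by at most $\tau$, and hence moves the matrix by at most $n\tau=O_p(\delta)$. ∎

**Lemma 2** *Let $A$ and $\tilde C$ be symmetric, with $-C\preceq A\preceq C$. If $\|\tilde C-C\|$ and $\|\tilde A-A\|$ are at most $\sigma_0^2\theta$, where $\theta\le1/2$, then*
$$|Q(x;\tilde C,\tilde A)-Q(x;C,A)|\le18\theta\quad\text{for all }x\ne0 .$$

*Proof.* The ratio $Q$ is unchanged if $x$ is multiplied by $C^{-1/2}$ and each matrix is multiplied by $C^{-1/2}$ on both sides. As $\|C^{-1}\|\le\sigma_0^{-2}$, we may therefore assume that $C=I$, $\|A\|\le1$, $\|x\|=1$, and both errors are at most $\theta$.

Then $w=\tilde C^{-1}x$ satisfies $\|w\|\le2$, $\|w-x\|\le2\theta$ and $x^Tw\ge2/3$. Thus $|w^T\tilde Aw-x^TAx|\le4\theta+6\theta$ and $|x^Tw-1|\le2\theta$. The two ratios differ by at most $12\theta/(2/3)$. ∎

To prove the theorem, put $\theta=\sigma_0^{-2}\max_{0\le l\le J_0}\|\tilde C(l)-C(l)\|$, which is $O_p(\delta)$ by Lemma 1. By (2.1), $-C\preceq C(l)\preceq C$. So $|R|\le1$, and Lemma 2 gives
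$$\sup_{x\ne0}\,\max_l|\hat R(x,l)-R(x,l)|=O_p(\delta). \tag{S.3}$$
Together with (A.1), this proves (A.4). Together with $|R(x,l)|\le t_x$, it proves (A.5). ∎

### Proof of Proposition 1

Take $\theta$ as above, or $\theta=0$ when the autocovariances are known. We may assume that $\epsilon,\theta\le1/2$. Let $x$ be the selected vector, with $u=u_x$ and $s=na_{xx|q}$, and rescale it so that $s+\|u\|^2=1$. By (2.4),
$$Q(x;C,\sigma_0^2I_n)=\frac{s+u^TMHMu}{s+u^TMu}.$$
At $x_j$ this ratio equals $\mu=(MHM)_{jj}/M_{jj}\le\epsilon$. By the choice of $x$ and Lemma 2, its value at $x$ is at most $\mu+36\theta$. The denominator is at most one, so
$$(1-\mu)s+u^TGu\le36\theta,\qquad G=MHM-\mu M,$$
where $\|G\|\le2\epsilon$ and $G_{jj}=0$.

Write $u=\lambda e_j+v$ with $v\perp e_j$. Subtracting a multiple of $x_j$ from $x$ changes neither $v$ nor $s$, so (C5) gives $\|v\|^2\le Ks$. Since $G_{jj}=0$, we have $|u^TGu|\le6\epsilon\|v\|$. Hence $s=O(\epsilon\sqrt s+\theta)$, and so $s=O(\epsilon^2+\theta)$. The same bound follows for $\|v\|^2$, $1-\lambda^2$ and $\epsilon\|v\|$.

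As $D_l$ is diagonal, $u^TD_lu=\lambda^2d_j(l)+v^TD_lv$. In the terms of (S.1) that involve $H$, the contribution of $v$ is $O(\epsilon\|v\|)$. The numerator and denominator of (S.1) therefore differ by $O(\epsilon^2+\theta)$ from their values at $u=e_j$, $s=0$. So (S.2) holds for $x$ with remainder $O(\epsilon^2+\theta)$. Squaring and summing, with (S.3) in the estimated case, completes the proof. ∎

## References

Bickel, P., Levina, E. (2008). Covariance regularization by thresholding. *Ann. Stat.*, **36**, 2577-2604.

Davydov, Yu.A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.*, **13**, 691-696.

Hall, P., Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Jurkowska, J., Dreszer, J., Lewandowska, M., Tołpa, K., Piotrowski, T. (2025). Multi-source neural activity indices for EEG/MEG localization: A two-stage spatial filtering framework and extension to MNE-Python. arXiv:2509.14118.

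Ljung, G.M., Box, G.E.P. (1978). On a measure of lack of fit in time series models. *Biometrika*, **65**, 297-303.

Moiseev, A., Gaspar, J.M., Schneider, J.A., Herdman, A.T. (2011). Application of multi-source minimum variance beamformers for reconstruction of correlated neural activity. *NeuroImage*, **58**, 481-496.

Schmidt, R.O. (1986). Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.*, **34**, 276-280.

Sekihara, K., Nagarajan, S.S. (2010). *Adaptive Spatial Filters for Electromagnetic Brain Imaging*. Springer-Verlag, Berlin.

Zhang, J., Liu, C. (2015). On linearly constrained minimum variance beamforming. *J. Mach. Learn. Res.*, **16**, 2099-2145.

Zhang, J., Liu, C., Green, G. (2014). Source localization with MEG data: A beamforming approach based on covariance thresholding. *Biometrics*, **70**, 121-131.

Zhang, J., Su, L. (2015). Temporal autocorrelation-based beamforming with MEG neuroimaging data. *J. Amer. Statist. Assoc.*, **110**, 1375-1388.
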